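# Gradient Flow on ReLU Networks Does Not Oscillate: A Finiteness Theorem via Hardy Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A training trajectory can converge and have finite length, yet in principle spiral around its limit forever. Its neurons would then switch on and off infinitely often, and its predictions might never settle. We prove that this does not happen. For a locally Lipschitz objective built from semialgebraic operations and the exponential on bounded intervals, every subgradient trajectory enters and leaves each semialgebraic set only finitely often on the whole time axis. The theorem covers ReLU networks of any depth and width, on any finite data set, from any initialization. It applies to the square and hinge losses, and to cross-entropy with weight decay. No nondegeneracy, uniqueness, or convergence rate is assumed. Activation patterns and test predictions therefore become constant after finite time, test loss has finitely many descents, and the direction of motion converges. The proof shows that the trajectory has a leading term relative to every reference curve from a Hardy field. It then shows that a trajectory with this property must itself lie in a Hardy field.

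**Significance Statement:** Analyses of late training often suppose that a network eventually stops changing which of its neurons are active. This paper proves that supposition for continuous-time training of general ReLU architectures. The same conclusion holds for every yes-or-no property of the weights that can be expressed by polynomial inequalities.

## 1. Introduction

Can gradient flow on a neural network oscillate forever? The Kurdyka–Łojasiewicz inequality shows that bounded trajectories converge, but convergence does not decide the question. The limit often lies on a boundary between activation regions, and a convergent curve can cross that boundary infinitely often.

For smooth objectives, the corresponding question is the *non-oscillation conjecture*, a strengthening of Thom's gradient conjecture. ReLU networks add further difficulties. The velocity is discontinuous, trajectories can slide along kinks, and one initial point can have many trajectories. We settle the question in this nonsmooth setting.

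The argument separates two motions. Relative to a moving reference point, the direction of the trajectory has bounded total movement, while its distance follows one of finitely many scalar differential equations. Energy orders these equations and prevents the trajectory from cycling among them.

### 1.1 Main Findings and Scope

The main result is Theorem 5.3. The coordinates of a trajectory lie in a common Hardy field, and the set of times spent in any definable set is a finite union of points and intervals. Corollary 5.4 applies this to training in three settings.

| Objective | Trajectories covered |
|---|---|
| ReLU network with square, hinge, or another semialgebraic loss | All, including unbounded ones |
| Cross-entropy with positive weight decay | All |
| Cross-entropy without weight decay | All bounded ones |

Corollary 5.5 gives Thom's conjecture, and its stronger version for tangent directions, for these nonsmooth flows.

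### 1.2 Related Work

*Gradient conjectures.* Kurdyka, Mostowski, and Parusiński [16] proved that secant directions converge for analytic gradients. Kurdyka and Parusiński [17] extended this to differentiable functions in polynomially bounded o-minimal structures. A limiting secant still permits spiralling around an axis. The published non-oscillation theorems known to us concern smooth objectives in low dimension, such as functions of order two in three variables [22] and isolated surface singularities [13]. Our polar coordinates and finitely many critical levels are close in spirit to [16].

*Nonsmooth dynamics.* The Kurdyka–Łojasiewicz inequality [4, 15] and the chain rules of [5, 9] give finite length. Ji and Telgarsky [14] obtain directional convergence for homogeneous classifiers that fit their data. Neither conclusion bounds the number of crossings. Lemmas 3.1 and 3.2 adapt the curve-selection arguments of [15] and of Daniilidis and Drusvyatskiy [7].

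*Activation patterns.* Le and Jegelka [18] derive low-rank structure for parts of a network that are stably activated. The evolution of patterns is known for shallow networks with small initialization on orthogonal or well-separated data [6, 19]. Pérez-Corral et al. [21] prove local stability at generic weights and study late stabilization as a hypothesis. With a fixed learning rate, switching can persist late in training [20].

*Hardy fields.* We rely on the theory of Aschenbrenner, van den Dries, and van der Hoeven [1, 2]. The gluing in Lemma 5.2 follows the idea of their construction of pseudolimits [3]. We arrange for the new germ to cross a prescribed function infinitely often.

### 1.3 Assumptions, Limitations, and Roadmap

The theorem is qualitative and gives no bound on the last switching time. It does not cover cross-entropy trajectories that escape to infinity, or arbitrary analytic objectives. The restriction to first-order continuous dynamics is necessary: solutions of $\ddot x+\dot x+x=0$ oscillate, and so does fixed-step descent on $|x|$ from a generic point. Some tameness is also necessary, even for convex objectives [8].

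Section 2 introduces the tools. Section 3 controls the angular motion, and Section 4 controls the radial motion. Section 5 proves non-oscillation. Complete proofs are in the appendices.

## 2. Preliminaries

### 2.1 Definable Objectives and Their Flows

Let $\mathcal R=(\mathbb R,+,\cdot,<,\exp|_{[-1,1]})$. *Definable* means first-order definable in $\mathcal R$ with parameters. Semialgebraic sets are definable, as are $\exp$ and $\log$ on compact subintervals of their domains.

The structure $\mathcal R$ is model complete [23]. It is also o-minimal and polynomially bounded, with rational exponents. We use monotonicity, uniform finiteness, definable choice, and $C^1$ cell decomposition freely [10].

**Assumption 2.1 (Definable chain rule).** The function $f:\mathbb R^n\to\mathbb R$ is definable and locally Lipschitz. The set-valued map $D$ is definable, and every absolutely continuous curve $\gamma$ satisfies, for almost every $t$,

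$$
(f\circ\gamma)'(t)=\langle v,\gamma'(t)\rangle\qquad\text{for all }v\in D(\gamma(t)). \tag{2.1}
$$

The Clarke subdifferential satisfies (2.1) [9]. So does backpropagation with any slopes in $[0,1]$ assigned to ReLUs at zero [5].

A *trajectory* is a locally absolutely continuous curve with

$$
\dot x(t)\in-w(t)D(x(t))\qquad\text{for almost every }t. \tag{2.2}
$$

Gradient flow has $w=1$. We also allow $w=\pm t^{-2}$ for large $t$, in order to treat finite times by reparametrization. Trajectories are locally Lipschitz, because (2.1) gives $|\dot x|^2\le |w|\operatorname{Lip}(f)|\dot x|$ locally.

### 2.2 Hardy Fields

A *Hardy field* is a field of germs at $+\infty$ of differentiable real functions that is closed under differentiation. Each element is eventually monotone and of constant sign. In particular, the derivative of a bounded element is integrable and tends to zero. An integrable element is $o(\varphi)$ for every non-integrable element $\varphi$.

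Every Hardy field extends to a maximal one. A maximal Hardy field $M$ contains $\mathbb R(t)$, is real closed, and is closed under exponentials, logarithms, and antiderivatives.

**Lemma 2.2 (Transfer).** *A maximal Hardy field $M$ is an elementary extension of $\mathcal R$. A formula holds at a tuple $a$ in $M$ if and only if it holds at $a(t)$ for all large $t$.*

*Proof.* See Appendix A.1.

### 2.3 Scale Cuts and Zones

A *scale cut* is a partition $M^{\ge0}=L\cup U$ with $0\in L$ and $L<U$, such that both parts are invariant under multiplication by positive reals. Its *zones* are the regions

$$
\{(t,s):t\ge T,\ r_-(t)<s<r_+(t)\},\qquad r_-\in L,\quad r_+\in U\cup\{\infty\}.
$$

Let $K$ be the field of $M$-definable functions of $s$, identified when they agree on a zone. By o-minimality, $K$ is an elementary extension of $M$. By Lemma 2.2, a formula holds in $K$ exactly when it holds on some zone. Cell decomposition shows that each element of $K$ is $C^1$ in $(t,s)$ on some zone, with partial derivatives in $K$.

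In $M$ or $K$, write $F\preceq F'$ if $|F|\le C|F'|$ for some real $C$. Write $F\prec F'$ if this holds for every real $C>0$. We call $F$ *bounded* if $F\preceq1$ and *infinitesimal* if $F\prec1$. The symbols $\asymp$ and $\sim$ have their usual meanings.

**Lemma 2.3 (Monomial behavior).** *Let $F\in K$.*

1. *If $F$ is bounded, then $s\partial_sF\prec1$.*
2. *If $F\ne0$, then $F\sim as^q$ for some $a\in M$ and $q\in\mathbb Q$, and $s\partial_sF-qF\prec F$.*
3. *There is $\lambda_0\in M$ such that either $F=\lambda_0$, or $F-\lambda_0\asymp as^q$ with $a\in M\setminus\{0\}$ and $q\ne0$.*

*Proof.* See Appendix A.2.

## 3. Angular Motion: Finitely Many Phases in a Moving Frame

Fix a trajectory $x$, a maximal Hardy field $M$, and a reference curve $y\in M^n$. Put

$$
u=x-y,\qquad s=|u|,\qquad h(t,u)=wf(y+u)+\langle\dot y,u\rangle .
$$

For $v\in D(y+u)$, let $p=wv+\dot y$. Along the trajectory we take $v=-\dot x/w$. Then $\dot u=-p$, so $u$ follows the gradient flow of the moving potential $h$.

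### 3.1 Ball and Polar Frames

The *ball frame* is given by $r\in M^{>0}$ and a real radius. Its base variable is $b=t$, and $z=u/r$ is restricted to the closed ball of that radius. With $\lambda=\dot r/r$, set

$$
G=G_r=\frac h{r^2}+\frac\lambda2|z|^2,\qquad \xi=\frac pr+\lambda z. \tag{3.1}
$$

In this frame, $K$ means $M$ and a zone means a half-line $t\ge T$.

The *polar frame* is given by a scale cut. Its base variable is $b=(t,s)$, and $z=u/s$ lies on the unit sphere. Set

$$
G=\frac h{s^2},\qquad \xi=\frac{p-\langle p,z\rangle z}{s},\qquad \kappa=-\frac{\langle p,z\rangle}s. \tag{3.2}
$$

Along the trajectory, $\kappa=\dot s/s$. For a level $c\in K$, define its radial rate by $\kappa[c]=-2c-s\partial_sc$. In the ball frame, we set $\kappa=\kappa[c]=0$.

In either frame, a *state* is a pair $(z,v)$ with $v\in D(y+u)$. Along a family of states, (2.1) gives

$$
dG=\zeta+\langle\xi,dz\rangle, \tag{3.3}
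$$

where the covector $\zeta$ in the base variables depends definably on the state. In the polar frame, its $ds$-component is $-(\kappa+2G)/s$. Along the trajectory, $\dot z=-\xi$. We write $\alpha=|\xi|$.

### 3.2 Three Uniform Inequalities

Call $\chi$ *admissible* on an open interval $I\subseteq K$ if it is $K$-definable, nondecreasing, bounded by a real constant, and jointly $C^1$ in the base and its argument. A prime denotes the derivative in the argument. We suppress dependence on the base.

**Lemma 3.1 (Desingularization).** *There are $c_1<\dots<c_k$ in $K$, a real $C$, and a function $\Psi$ admissible on each complementary interval, such that all states satisfy*

$$
\min_i|G-c_i|\le C\alpha,\qquad \Psi'(G)\,\alpha\ge1\ \text{ if }G\notin\{c_1,\dots,c_k\}.
$$

*Proof.* See Appendix B.1.

For a finite set $\Omega\subset K$ of bounded elements, define

$$
e_\Omega(t)=\sum_{\omega\in\Omega}\Big|\frac d{dt}\omega(b(t))\Big|.
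$$

**Lemma 3.2 (Drift of the potential).** *If $\chi$ is admissible on $I$, there are such a set $\Omega$ and a zone with the following property. At almost every time when $b(t)$ is in the zone and $G\in I$,*

$$
\frac d{dt}\chi(G)\le-\chi'(G)\alpha^2+\big(1+\chi'(G)\alpha\big)e_\Omega. \tag{3.4}
$$

*Proof.* See Appendix B.2.

**Lemma 3.3 (Radial speed).** *For each $c\in K$ there is a real $C$ such that all states satisfy*

$$
|\kappa-\kappa[c]|\le C(|G-c|+\alpha).
$$

*Proof.* See Appendix B.3.

### 3.3 The Phase Decomposition

**Proposition 3.4 (Finitely many phases).** *In either frame there are levels $\ell_1<\dots<\ell_m$ in $K$, a zone, and a real $C$ with the following property. Every time interval on which $b(t)$ stays in the zone splits into consecutive intervals, called phases, with strictly decreasing labels in $\{1,\dots,m\}$. On phase $i$,*

$$
\int\big(\alpha+|G-\ell_i|+|\kappa-\kappa[\ell_i]|\big)\,dt\le C. \tag{3.5}
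$$

**Proof idea.** Wide gaps between the levels $c_i$ can be crossed only downward. Between two such gaps, the base moves almost monotonically, so the total drift is small. Two bounded Lyapunov functions then control the length. Appendix B.4 gives the full proof. ∎

**Corollary 3.5 (Behavior at one scale).** *Let $r\in M^{>0}$.*

1. *If $u=O(r)$, then $u/r$ converges.*
2. *Fix a ball, $c\in M$, and a non-integrable $\varphi\in M^{>0}$. At sufficiently late times, $G_r$ cannot pass from $G_r\le c$ to $G_r\ge c+\varphi$ while $u/r$ stays in that ball.*

*Proof.* See Appendix B.5.

## 4. Radial Motion: Every Residual Has a Leading Term

Corollary 3.5 is informative only at a scale comparable to $|u|$. This section shows that $M$ always contains such a scale.

**Theorem 4.1 (Leading term).** *Let $x$ be a trajectory, $M$ a maximal Hardy field, and $y\in M^n$. Either $x=y$ eventually, or $(x-y)/r$ converges to a nonzero vector for some $r\in M^{>0}$.*

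**Proof idea.** Otherwise $|x-y|$ determines a scale cut. Each return across a fixed scale lowers the phase label, so only finitely many returns occur. The final phase follows a scalar equation whose solution has the size of an element of $M$. Appendix C gives the full proof. ∎

*Interpretation.* The reference curve is arbitrary. It need not be a trajectory, be definable, or have a convergent expansion. The next section uses this freedom.

## 5. From Leading Terms to Non-Oscillation

### 5.1 Reference Curves That Cross the Trajectory

Two continuous germs *meet* if they agree at arbitrarily large times. Call a continuous germ $g$ *immediate over $M$* if, for every $a\in M$, we have $g-a\sim r$ for some nonzero $r\in M$.

We use the following known result. A differential polynomial is a polynomial in $Y,Y',Y'',\dots$.

**Theorem 5.1 (Aschenbrenner–van den Dries–van der Hoeven).** *Let $g$ be immediate over a maximal Hardy field $M$, and let $P$ be a nonzero differential polynomial over $M$. There are $a,r,\varphi\in M$, with $g-a\sim r$ and with $\varphi>0$ non-integrable, such that $P(a)\ne0$ and*

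$$
P(a+rZ)=P(a)\big(1+Q(Z,\delta Z,\delta^2Z,\dots)\big),\qquad \delta=\varphi^{-1}\tfrac d{dt}, \tag{5.1}
$$

*where $Q$ is a polynomial with infinitesimal coefficients in $M$.*

Appendix D.1 locates this statement in [1, 2].

**Lemma 5.2 (Crossing germ).** *If $g$ is immediate over $M$, then every countable Hardy subfield of $M$ extends to a Hardy field containing a germ that meets $g$.*

**Proof idea.** Interpolate slowly between approximations that lie alternately above and below $g$. Equation (5.1) keeps each differential polynomial nonzero from some time on. Appendix D.2 gives the full proof. ∎

### 5.2 The Finiteness Theorem

**Theorem 5.3 (Non-oscillation).** *Under Assumption 2.1, let $x:[0,\infty)\to\mathbb R^n$ be any trajectory of $\dot x\in-D(x)$.*

1. *The coordinates of $x$ lie in a common Hardy field.*
2. *For every definable set $S$, the set $\{t:x(t)\in S\}$ is a finite union of points and intervals.*
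3. *For every definable function $F$, the function $F(x(t))$ is monotone on each piece of a finite partition of $[0,\infty)$ into points and intervals.*

**Proof idea.** Choose a maximal Hardy field that meets as many coordinates of $x$ as possible. If it does not contain $x$, Theorem 4.1 makes some coordinate immediate. Lemma 5.2 then produces a field that meets one more coordinate. Appendix D.3 gives the full proof. ∎

### 5.3 Consequences for Training

Consider a finite network built from affine layers, ReLUs, and other locally Lipschitz operations that are definable on bounded sets. Convolutions, skip connections, max-pooling, tanh, and softmax attention are allowed. Let $f$ be a nonnegative loss of the same kind on a finite training set, plus $\frac\mu2|x|^2$ with $\mu\ge0$. Let $D$ be the Clarke subdifferential or the backpropagation map.

**Corollary 5.4 (Training settles after finitely many changes).** *Suppose that $\mu>0$, or that the trajectory is bounded, or that the network and loss are semialgebraic. Then, on $[0,\infty)$:*

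1. *The signs in $\{-,0,+\}$ of all preactivations on any finite set of inputs change finitely often. In particular, they are constant after a finite time.*
2. *The predicted labels on any finite test set change finitely often.*
3. *The loss on a finite test set and each singular value of each weight matrix have finitely many intervals of monotonicity.*

**Corollary 5.5 (Limiting directions).** *In Theorem 5.3, suppose that $x$ is not eventually constant. Then $\dot x/|\dot x|$ converges. So does $(x-a)/|x-a|$ for every $a\in\mathbb R^n$, including the limit of $x$ when it exists.*

*Proof.* Both corollaries are proved in Appendix D.4.

*Interpretation.* The final sign pattern may contain zeros, since a trajectory may slide along a kink forever. What it cannot do is leave and return infinitely often.

## 6. Conclusion and Discussion

For the objectives studied here, every definable property of the weights changes finitely often under gradient flow. Eventual stability of activation patterns therefore follows from the dynamics, with no condition on the data or the limit point.

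The main case left open is unregularized cross-entropy with diverging weights. It requires the unrestricted exponential, for which Lemma 2.3 fails. Another question is whether the number of switches has a bound that is uniform over initial points.

## References

1. M. Aschenbrenner, L. van den Dries, J. van der Hoeven. *Asymptotic Differential Algebra and Model Theory of Transseries.* Princeton University Press, 2017.
2. M. Aschenbrenner, L. van den Dries, J. van der Hoeven. Maximal Hardy fields. arXiv:2304.10846.
3. M. Aschenbrenner, L. van den Dries, J. van der Hoeven. Filling gaps in Hardy fields. arXiv:2308.02446.
4. J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.
5. J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.
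6. E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.
7. A. Daniilidis, D. Drusvyatskiy. Sweeping by a tame process. *Ann. Inst. Fourier*, 2017.
8. A. Daniilidis, M. Haddou, O. Ley. A convex function satisfying the Łojasiewicz inequality but failing the gradient conjecture both at zero and infinity. *Bull. London Math. Soc.*, 2022.
9. D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
10. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
11. L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential power series. *J. London Math. Soc.*, 1997.
12. L. van den Dries, P. Speissegger. O-minimal preparation theorems. In *Model Theory and Applications*, 2002.
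13. V. Grandjean, F. Sanz. On restricted analytic gradients on analytic isolated surface singularities. *J. Differential Equations*, 2013.
14. Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
15. K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
16. K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 2000.
17. K. Kurdyka, A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.*, 2006.
18. T. Le, S. Jegelka. Training invariances and the low-rank phenomenon: beyond linear networks. *ICLR*, 2022.
19. H. Min, E. Mallada, R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. *ICLR*, 2024.
20. Q. Nguyen, R. Yadav, P. Mody, M. Schmidt. A minimal ReLU classifier on non-linearly separable data: convergence and implicit bias at and beyond the edge of stability. arXiv:2610.23007.
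21. C. Pérez-Corral et al. Regime change hypothesis: foundations for decoupled dynamics in neural network training. arXiv:2602.08333.
22. F. Sanz. Non-oscillating solutions of analytic gradient vector fields. *Ann. Inst. Fourier*, 1998.
23. A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

## Appendix A. Preliminary Proofs

### A.1 Proof of Lemma 2.2

For semialgebraic formulas, the lemma is Tarski's theorem. For the restricted exponential, we use three known facts.

- As an ordered valued differential field, $M$ is elementarily equivalent to the field $\mathbb T$ of transseries [2]. Both have constant field $\mathbb R$.
- In every model of their theory, each definable set of tuples of constants is semialgebraic [1, Proposition 16.6.7].
- With its restricted exponential, $\mathbb T$ is an elementary extension of $\mathcal R$ [11].

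Add to both differential fields the exponential on constants and a name for each real number. They remain elementarily equivalent, by the following standard argument.

By the second fact, compactness, and elimination of imaginaries in real closed fields, a definable family of sets of constants is a semialgebraic family with definable parameters. Induction on quantifiers therefore rewrites each formula of the enlarged language as a formula about constants, evaluated at a map definable in the original language. For a sentence, this map is a definable tuple of reals. Its position among the rationals determines it, so it is the same in $M$ and $\mathbb T$.

In both fields, if $a-c\prec1$ with $c$ real, then $\exp a$ is the unique $E\sim e^c$ with $E'=a'E$. The same formula thus defines the restricted exponential in both. The third fact now shows that $M$ is an elementary extension of $\mathcal R$.

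An existential formula true in $M$ has germs as witnesses, so it holds at all large times. By model completeness, every formula and its negation are equivalent to existential formulas. ∎

### A.2 Proof of Lemma 2.3

For (1), note that every zone contains intervals $[r,2^Nr]$ with $r\in M^{>0}$ and $N$ arbitrarily large. Suppose $|s\partial_sF|\ge c$ on a zone for a real $c>0$. Then $F$ changes by at least $Nc/2$ on such an interval, which contradicts boundedness.

For (2), the preparation theorem [12] says that, on each of finitely many intervals, $F$ is within a factor $2$ of a function $a|s-\vartheta|^q$ with $a,\vartheta\in M$ and $q\in\mathbb Q$. At a scale cut, either $\vartheta\prec s$ or $s\prec\vartheta$. After changing $a$ and $q$, we get $F=as^q(1+\omega)$ with $\omega\prec1$. Now apply (1) to $\omega$.

For (3), suppose $\partial_sF\ne0$ and write $s\partial_sF\sim as^q$. If $q\ne0$, integrate from the end of a zone at which $s^q$ is smaller. Take $\lambda_0$ to be the limit of $F$ at that end.

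The case $q=0$ is impossible. For a suitable $r$ in the zone and one choice of sign, the $M$-definable function

$$
\varrho\longmapsto |F(\varrho^{\pm1}r)-F(r)|/|a|
$$

would lie between $\frac12\log\varrho$ and $2\log\varrho$ for all real $\varrho>1$. This contradicts (2) at the scale cut whose lower part consists of the bounded elements. ∎

## Appendix B. Proofs for the Phase Decomposition

In B.1–B.3, states have coordinates in $K$. Each resulting inequality is a first-order statement, so it holds for all real states over some zone.

### B.1 Proof of Lemma 3.1

Let $\psi(c)$ be the infimum of $\alpha$ over states with $G=c$. Consider a definable choice $c\mapsto(z(c),v(c))$ of such states. Equation (3.3), with the base fixed, gives $1=\langle\xi,z'(c)\rangle$ outside a finite set.

Define the length of this choice as the sum of the total variations of the coordinates of $z$, omitting jumps. The length is definable. It is bounded by a real number, uniformly in definable families, because $z$ is bounded and has boundedly many monotone pieces.

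Suppose $\psi$ vanished on an interval $I$. For every $\epsilon\in K^{>0}$, a choice with $\alpha\le\epsilon$ would have length at least $|I|/\epsilon$, which is impossible.

Hence, for all but finitely many attained values $c$, we can definably choose a state with $\alpha\le2\psi(c)$. Let $\Psi(c)$ be twice the length of this choice over values below $c$. Then $\Psi'\ge1/\psi$ outside a finite set.

Choose $c_1<\dots<c_k$, with $k\ge1$, to include the exceptional values. Add points so that $\Psi$ is jointly $C^1$ and $\Psi'$ is monotone on each complementary interval. Within such an interval, $\Psi'\ge\Psi'(c)$ on one side of $c$. Boundedness of $\Psi$ then gives $\Psi'(c)\min_i|c-c_i|\le C$. Both assertions follow. ∎

### B.2 Proof of Lemma 3.2

Let $A$ be the definable set of covectors

$$
\frac{d_b\chi+\chi'(G)\zeta}{1+\chi'(G)\alpha},
$$

taken over all states with $G\in I$. For any one state, $\chi(G)$ and the coordinates $z_j$ are bounded elements of $K$. By (3.3), its covector $a$ satisfies, for every base vector $\beta$,

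$$
|a(\beta)|\le|d(\chi(G))(\beta)|+\sum_j|dz_j(\beta)|. \tag{B.1}
$$

We first show that $A$ has a bound in $K$. In the ball frame, the bound is $1$, since derivatives of bounded elements of $M$ tend to zero.

In the polar frame, Lemma 2.3(1) bounds the $ds$-components by $1/s$. Now substitute for $s$ any $r\in M$ in a suitable zone. Apply (3.3) along $t\mapsto(t,r(t))$ to states with coordinates in $M$. As in (B.1), this gives $|a(1,\dot r)|\le1$. The $dt$-components are therefore at most $1+|\dot r|/r$. The statement that $A$ has a bound thus holds at every $r$ in a zone, and so it holds in $K$.

Choose a basis $a_1,\dots,a_d\in A$ of the span of $A$ whose determinant has at least half the supremal absolute value. By Cramer's rule, each $a\in A$ is a combination of the $a_l$ with coefficients of size at most $2$.

Let $\Omega$ consist of $2\chi(G)$ and the $2z_j$ for these $d$ states. Then $|a(\beta)|\le\sum_{\omega\in\Omega}|d\omega(\beta)|$ for every $a\in A$. Taking $\beta=\dot b$ and using $\dot z=-\xi$ gives (3.4). ∎

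### B.3 Proof of Lemma 3.3

Only the polar frame needs an argument. For a state, put $g=G-c\in K$. Equation (3.3) gives

$$
\kappa-\kappa[c]=-2g-s\partial_sg+\langle\xi,s\partial_sz\rangle .
$$

By Lemma 2.3, the right side is $\preceq|g|+\alpha$.

The ratios $|\kappa-\kappa[c]|/(|g|+\alpha)$, where defined, therefore form a definable set of bounded elements. Such a set has a real bound. Otherwise it would contain arbitrarily large real numbers by o-minimality, and hence an unbounded element of $K$. ∎

### B.4 Proof of Proposition 3.4

Below, $C$ denotes real constants independent of the time interval. The letter $\epsilon$ denotes quantities that can be made arbitrarily small by shrinking the zone. Subtracting real constants, we take all members of every set $\Omega$ to be infinitesimal.

For $\omega\prec1$ and a level $c$, put

$$
\omega^{[c]}=\partial_t\omega+\kappa[c]\,s\partial_s\omega\in K,
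$$

omitting the second term in the ball frame. By Lemmas 2.3(1) and 3.3,

$$
\Big|\frac d{dt}\omega(b(t))-\omega^{[c]}\Big|\le\epsilon\,(|G-c|+\alpha). \tag{B.2}
$$

*Step 1: one-way barriers.* Take $c_i$ and $\Psi$ from Lemma 3.1, and put $d_i=c_{i+1}-c_i$. Choose $\Omega$ containing $1/t$ so that (3.4) holds for $\Psi$ on each complementary interval, and for $c\mapsto(c-c_i)/d_i$ on each $(c_i,c_{i+1})$. Set

$$
e=e_\Omega,\qquad \eta_i=\sum_{\omega\in\Omega}|\omega^{[c_i]}|>0.
$$

Lemma 2.3 gives $\kappa[c_{i+1}]-\kappa[c_i]\preceq d_i$, and hence $\eta_{i+1}-\eta_i\prec d_i$. Call gap $i$ *wide* if $\eta_i\prec d_i$. In that case also $\eta_{i+1}\prec d_i$. Otherwise $d_i\preceq\eta_i\sim\eta_{i+1}$.

In the middle third of a wide gap, $\alpha\ge d_i/C$. Equation (B.2) then gives $e\le\epsilon\alpha$. By (3.4), $(G-c_i)/d_i$ is strictly decreasing there. Thus $G$ can cross the midpoint of a wide gap only downward.

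These midpoints divide the $c_i$ into blocks and divide time into phases. Choose one level $\ell_j$ from each block.

Fix a phase. Write $c$ for its level, $\eta$ for the corresponding $\eta_i$, and $g=G-c$. The nearest $c_i$ to $G$ lies in this block, whose diameter is $\preceq\eta$. Therefore

$$
|g|\le C(\alpha+\eta). \tag{B.3}
$$

All integrals below are over an arbitrary compact subinterval of the phase.

*Step 2: the total drift is small.* Let $\widetilde\Omega\supseteq\Omega$ be any fixed finite set of infinitesimals. Write $\tilde e=e_{\widetilde\Omega}$ and $\tilde\eta=\sum_{\omega\in\widetilde\Omega}|\omega^{[c]}|\ge\eta$. By (B.2) and (B.3),

$$
|\tilde e-\tilde\eta|\le\epsilon(\alpha+\eta). \tag{B.4}
$$

Each $\omega^{[c]}$ has constant sign on a zone. Hence

$$
\int|\omega^{[c]}|=\Big|\int\omega^{[c]}\Big|\le2\sup|\omega|+\epsilon\int(\alpha+\eta).
$$

Sum over $\omega$ and absorb the term in $\eta$. Together with (B.4), this gives

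$$
\int(\tilde\eta+\tilde e)\le\epsilon\Big(1+\int\alpha\Big). \tag{B.5}
$$

*Step 3: motion away from the level.* Choose a real $\Lambda$ so large that the block lies inside $(c-\Lambda\eta,c+\Lambda\eta)$. By (B.3) and (B.4), we may also require that $|g|\ge\Lambda\eta$ imply $e\le\alpha/4$. At such times, $\Psi'\alpha\ge1$ and (3.4) give

$$
\frac d{dt}\Psi(G)\le-\Psi'\alpha^2+2e\Psi'\alpha\le-\frac\alpha2 .
$$

Define

$$
V=\Psi\big(\max(G,c+\Lambda\eta)\big)+\Psi\big(\min(G,c-\Lambda\eta)\big).
$$

During the phase, each argument stays in one complementary interval of the $c_i$. Thus $V$ is bounded and absolutely continuous. If $\widetilde\Omega$ includes $\Psi(c\pm\Lambda\eta)$, then almost everywhere

$$
\dot V\le-\tfrac12\alpha\,\mathbf 1_{|g|>\Lambda\eta}+\tilde e. \tag{B.6}
$$

*Step 4: motion near the level.* Apply Lemma 3.2 to $c'\mapsto(c'-c)/\eta$ on $(c-2\Lambda\eta,c+2\Lambda\eta)$. Enlarge the resulting set to $\Omega_*\supseteq\Omega$, and define $e_*$ and $\eta_*$ as in Step 2.

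Let $W$ be $\eta/\eta_*$ times the truncation of $g/\eta$ to $[-2\Lambda,2\Lambda]$. Then $|W|\le2\Lambda$. Fix $\widetilde\Omega$ to consist of $\Omega_*$, $\eta/\eta_*$, and $\Psi(c\pm\Lambda\eta)$. Equation (3.4) gives

$$
\dot W\le\mathbf 1_{|g|<2\Lambda\eta}\,\frac{-\alpha^2+e_*\alpha}{\eta_*}+C\tilde e .
$$

By (B.4), $e_*\le2\eta_*+\alpha/2$. The fraction is therefore at most

$$
-\frac{\alpha^2}{2\eta_*}+2\alpha\le-\alpha+\frac92\eta_* .
$$

Combining this with (B.6) yields

$$
2\dot V+\dot W\le-\alpha+C(\tilde\eta+\tilde e).
$$

Integrate and use (B.5). Since $V$ and $W$ are bounded, $\int\alpha\le C$ on a sufficiently small zone. Equations (B.3) and (B.5) then bound $\int|g|$, and Lemma 3.3 bounds $\int|\kappa-\kappa[c]|$. There are finitely many blocks, so one zone works for all of them. ∎

### B.5 Proof of Corollary 3.5

For (1), apply Proposition 3.4 in a ball that eventually contains $z=u/r$. It gives $\int^\infty|\dot z|<\infty$.

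For (2), apply Lemma 3.2 to $\chi(c')=(c'-c)/\varphi$ on $(c,c+\varphi)$. Here $e=e_\Omega$ is an integrable element of $M$, so eventually $e\le\varphi$. While $c<G_r<c+\varphi$,

$$
\frac d{dt}\chi(G_r)\le-\frac{\alpha^2}\varphi+e+\frac{e\alpha}\varphi\le e+\frac{e^2}{4\varphi}\le2e.
$$

The tail integral of $2e$ is eventually less than $1$. ∎

## Appendix C. Proof of Theorem 4.1

Suppose both alternatives fail. Define a scale cut by

$$
U=\{r\in M^{>0}:s=O(r)\},\qquad L=M^{\ge0}\setminus U.
$$

By Corollary 3.5(1), $s=o(r)$ for every $r\in U$. For every $r\in L$, we have $s>r$ at arbitrarily late times.

Apply Proposition 3.4 in the polar frame of this cut, and write $\kappa_i=\kappa[\ell_i]$. On every subinterval of phase $i$, the increment of $\log s$ satisfies

$$
\Big|\Delta\log s-\int\kappa_i\,dt\Big|\le C. \tag{C.1}
$$

We first prove that $s>r$ eventually, for every $r\in L$.

### C.1 Returns to a Positive Scale

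Assume $L\ne\{0\}$, and suppose that $s\le r$ at arbitrarily late times for some $r\in L$. Enlarge $r$ within $L$ so that it lies in the zone of Proposition 3.4. Put $\lambda=\dot r/r$ and $\varrho=s/r$.

The ball and polar energies are related by $G_r=\varrho^2(G+\lambda/2)$. Accordingly, set

$$
E_i(\varrho)=\varrho^2\big(\ell_i(\varrho r)+\lambda/2\big).
$$

Then

$$
\varrho\,\partial_\varrho E_i=-\varrho^2(\kappa_i-\lambda). \tag{C.2}
$$

Apply Lemma 2.3(2) in the variable $\varrho$, at the cut above the bounded elements. It gives a real $\varrho_0>1$ and pairs $(a_i,q_i)\in M\times\mathbb Q$ such that $\kappa_i-\lambda$ is within a factor $2$ of $a_i\varrho^{q_i}$. This holds on each compact subinterval of $[\varrho_0,\infty)$ for large $t$. We allow $a_i=0$ when the difference vanishes. By (C.2),

$$
\varrho^2|\kappa_i-\lambda|\le C_1|E_i(2\varrho)-E_i(\varrho)|, \tag{C.3}
$$

where $C_1$ depends only on the exponents $q_i$.

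Choose a real $\varrho_1$ so large that

$$
N:=m^{-1}\log(\varrho_1/\varrho_0)-C>CC_1,
$$

and put $S=4\varrho_1$. Since $\varrho_1r\in L$, the trajectory crosses the band $[\varrho_0,\varrho_1]$ infinitely often, alternately outward and inward. Take each crossing interval to lie within the band.

From the start of an outward crossing to the end of the next inward crossing, we have $\varrho\ge\varrho_0$. At late times the trajectory therefore stays in the zone throughout this period. Divide each such period into phases.

By (C.1), each late crossing contains part of a phase $i$ on which

$$
\pm\int(\kappa_i-\lambda)\ge N,
$$

with the plus sign for outward crossings. Thus $a_i$ has this sign. It is also non-integrable, since integrable coefficients contribute less than $N$ at late times.

By (3.5), there is a time in this part of the phase at which $|G-\ell_i|\le(C/N)|\kappa_i-\lambda|$. Mark this time, and label the crossing by $i$. At the marked time, (C.3) gives

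$$
|G_r-E_i(\varrho)|\le|E_i(2\varrho)-E_i(\varrho)|.
$$

For an outward label $i$, the function $E_i$ decreases in $\varrho$. At the marked time, therefore,

$$
G_r\ge E_i(2\varrho)\ge E_i(S)+\varphi_i,\qquad \varphi_i:=E_i(2\varrho_1)-E_i(S). \tag{C.4}
$$

Here $\varphi_i\in M^{>0}$ is non-integrable, because $\varphi_i\asymp a_i$. For an inward label $j$, the function $E_j$ increases, so at the marked time

$$
G_r\le E_j(2\varrho)\le E_j(S). \tag{C.5}
$$

We now compare successive labels.

*Outward $i$ followed by inward $j$.* The trajectory stays in the zone between the marked times, so $j\le i$. Since $a_i>0>a_j$, we have $j<i$.

*Inward $j$ followed by outward $i$.* The trajectory stays in the ball $\varrho\le\varrho_1$ between the marked times. If $i\ge j$, then $E_i(S)\ge E_j(S)$. By (C.5) and (C.4), $G_r$ would pass from at most $E_i(S)$ to at least $E_i(S)+\varphi_i$. Corollary 3.5(2) excludes this at late times. Hence $i<j$.

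The labels of late crossings thus decrease strictly forever, which is impossible.

### C.2 Returns to Zero

Assume $L=\{0\}$, and suppose that $s$ has arbitrarily late zeros. There are then arbitrarily late bounded intervals on which $s>0$, with $s=0$ at both ends. The interior of a sufficiently late one lies in any prescribed zone.

Let $i$ and $j\le i$ be its first and last phases. Since $\log s\to-\infty$ at both ends, (C.1) gives $\kappa_i>0>\kappa_j$.

For $l\in\{i,j\}$, put $F_l=s^2\ell_l-h(t,0)\in K$. Then $s\partial_sF_l=-s^2\kappa_l\ne0$. Write $F_l\sim as^q$.

Suppose $q\le0$. Near the relevant endpoint $t_*$, the quantity $|F_l|$ is bounded away from zero, while $h(t,u)-h(t,0)\to0$. Hence $|G-\ell_l|\ge c/s^2$ there, for some $c>0$. Local Lipschitz continuity gives $s=O(|t-t_*|)$, which contradicts (3.5).

Thus $q>0$. By Lemma 2.3(2), $F_l$ has the sign of $-\kappa_l$. It follows that $F_i<0<F_j$, so $\ell_i<\ell_j$. This contradicts $j\le i$.

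### C.3 The Final Phase

The trajectory therefore eventually stays in every zone, and some phase $i$ lasts forever. By Lemma 2.3(3), write $\kappa_i=\lambda_0+F$, where $\lambda_0\in M$ and either $F=0$ or $F\asymp as^q$ with $q\ne0$. For a large $T$, set

$$
\rho=\exp\int_T^t\lambda_0\in M,\qquad \sigma=\exp\int_T^tF(t',s(t'))\,dt'.
$$

Equation (C.1) gives $s\asymp\rho\sigma$. If $F=0$, then $s\asymp\rho$.

Otherwise, the derivative of $\sigma^{-q}$ has constant sign, and its size is comparable to $A=|a|\rho^q\in M$. The limit of $\sigma^{-q}$ is finite and positive, infinite, or zero. In these three cases, $\sigma^{-q}$ is comparable to

$$
1,\qquad\int_T^tA,\qquad\text{or}\qquad\int_t^\infty A,
$$

respectively. Each of these belongs to $M$.

In every case, $s\asymp r$ for some $r\in M^{>0}$. But then $r\in U$, so $s=o(r)$. This contradiction proves the theorem. ∎

## Appendix D. Non-Oscillation Proofs

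### D.1 Source of Theorem 5.1

The main theorem of [2] states that maximal Hardy fields are $\omega$-free, newtonian, Liouville closed $H$-fields. By [1, Theorem 14.0.2], such a field has no proper immediate differentially algebraic asymptotic extension.

The germ $g\notin M$ is comparable with every element of the real closed field $M$. It therefore generates an ordered valued extension, in which it has no best approximation from $M$.

By [1, Lemma 11.4.8], a nonzero differential polynomial that *vanishes at* $(M,g)$, in the sense of [1, Section 11.4], would yield an extension of the excluded kind. So $P$ does not vanish at $(M,g)$. By definition, there are then $a,\mathfrak v\in M$ with $g-a\prec\mathfrak v$ such that $P(a+rZ)$ has Newton degree zero for every nonzero $r\prec\mathfrak v$.

Take $r\sim g-a$. Newton degree zero means that (5.1) holds for a suitable active $\varphi>0$. Active elements of a Hardy field are non-integrable.

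### D.2 Proof of Lemma 5.2

Call $(a,r,\varphi)\in M^3$ an *approximation* if $g-a\sim r$ and $\varphi>0$ is non-integrable. Say that it *controls* $P$ if $P(a)\ne0$ and (5.1) holds.

Control passes to every approximation $(\tilde a,\tilde r,\tilde\varphi)$ with $\tilde r\preceq r$ and $\tilde\varphi\preceq\varphi$. To see this, write

$$
\tilde a+\tilde rZ=a+r(z_0+z_1Z),\qquad \delta=(\tilde\varphi/\varphi)\tilde\delta,
$$

where $z_0$, $z_1$, and $\tilde\varphi/\varphi$ are bounded elements of $M$. The derivation $\delta$ preserves bounded elements, since their ordinary derivatives are integrable. Each $\delta^l(z_0+z_1Z)$ is therefore an affine expression in $Z,\tilde\delta Z,\dots$ with bounded coefficients. Substituting into (5.1) proves the claim.

In particular, we may replace $(a,r,\varphi)$ by $(a+2r,-r,\varphi)$. This moves the approximation to the other side of $g$.

Let $H\subset M$ be a countable Hardy field. Enumerate its nonzero differential polynomials as $P_1,P_2,\dots$. By Theorem 5.1 and the preceding observations, there are approximations $(a_k,r_k,\varphi_k)$ such that:

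- the $k$th approximation controls $P_1,\dots,P_k$;
- $r_{k+1}\preceq r_k$;
- $r_k$ has sign $(-1)^k$.

Fix a smooth function $\beta$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. For times $T_k\to\infty$ to be chosen, define

$$
y(t)=a_k(t)+\beta\Big(\int_{T_k}^t\varphi_k\Big)\big(a_{k+1}(t)-a_k(t)\big),\qquad T_k\le t\le T_{k+1}.
$$

On this interval, $y=a_k+r_kZ$. The ratio $(a_{k+1}-a_k)/r_k$ is a bounded element of $M$. Hence each derivative $(\varphi_k^{-1}d/dt)^lZ$ has a bound independent of $T_k$, once $T_k$ is large.

Choose the $T_k$ successively, so large that:

1. $P_1(y),\dots,P_k(y)$ have no zero on $[T_k,T_{k+1}]$, which is possible by (5.1);
2. $a_k$, $a_{k+1}$, and $\varphi_k$ are $C^k$ on $[T_k,\infty)$;
3. $g(T_k)-a_k(T_k)$ has sign $(-1)^k$;
4. $\int_{T_{k-1}}^{T_k}\varphi_{k-1}\ge1$ for $k>1$.

By conditions 2 and 4, the germ $y$ is eventually $C^l$ for every $l$. By condition 1, $P(y)$ is eventually nonzero for every nonzero differential polynomial $P$ over $H$. Thus $H(y,y',y'',\dots)$ is a Hardy field. By condition 3, $g-y$ changes sign infinitely often, so $y$ meets $g$. ∎

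### D.3 Proof of Theorem 5.3

Let $x$ solve (2.2). Choose a maximal Hardy field $M$ whose elements meet as many coordinates of $x$ as possible. Suppose $x\notin M^n$.

Some coordinate must be immediate over $M$. Otherwise, for each $j$, choose $y_j\in M$ such that $x_j-y_j$ is not asymptotic to a nonzero element of $M$. Theorem 4.1 shows that $(x-y)/r$ has a nonzero limit for some $r\in M^{>0}$. Any nonzero coordinate of that limit contradicts the choice of $y$.

An immediate coordinate meets no element of $M$. For each coordinate that is met, choose one element of $M$ that meets it. These finitely many germs generate a countable Hardy field.

By Lemma 5.2, this field extends to one that also meets the immediate coordinate. Any maximal extension of the new field contradicts the choice of $M$. Hence $x\in M^n$, which proves (1).

By Lemma 2.2, the truth value of $x(t)\in S$ is eventually constant. Also $F(x(t))\in M$, so this function is eventually monotone.

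For a finite time $T$, consider the curves $t\mapsto x(T-1/t)$ and $t\mapsto x(T+1/t)$, using only the second if $T=0$. They solve (2.2) with $w=t^{-2}$ and $w=-t^{-2}$, respectively. The same conclusions therefore hold on each side of $T$, sufficiently close to $T$. Compactness of $[0,\infty]$ gives (2) and (3). ∎

### D.4 Proofs of Corollaries 5.4 and 5.5

If the network and loss are semialgebraic, Assumption 2.1 holds directly. If $\mu>0$, the objective decreases along the trajectory. Then $|x(t)|^2\le2f(x(0))/\mu$, so the trajectory is bounded.

For a bounded trajectory, choose an open ball containing its closure. Compose $f$ with the projection onto the closed ball, and set $D=\varnothing$ outside the open ball. Assumption 2.1 now holds, and $x$ is still a trajectory.

The sign conditions and predicted labels in Corollary 5.4 describe finitely many definable sets of weights. The test loss and the singular values are continuous definable functions on the relevant domain. Theorem 5.3(2) and (3) give Corollary 5.4.

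For Corollary 5.5, both $\dot x$ and $x-a$ are nonzero vectors over a maximal Hardy field. Their normalized coordinates are bounded elements of that field, and therefore converge. ∎
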